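# Twin Topics: The Smallest Singular Value of the LDA Second Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods count the topics of latent Dirichlet allocation by separating the last nonzero singular value of a second moment from noise. We determine this singular value for $K$ topics drawn from a symmetric Dirichlet prior of total concentration $\theta$ on $V$ words. For bounded $\theta$ there is a transition at $K\approx\sqrt V$. Beyond it the prior produces pairs of almost identical topics, and the singular value drops by the factor $(V/K^2)^{1/\theta}$. For every limiting ratio $K/V<1$, we prove that these pairs form the bottom of the spectrum, which converges to a Poisson process with a Weibull minimum. When $K$ is proportional to $V$, certifying the number of topics takes $V^{2+2/\theta}$ documents, up to logarithmic factors.

## 1 Introduction

In latent Dirichlet allocation (LDA) [BNJ03], a corrected word co-occurrence matrix $\mathbf M_2$ has rank equal to the number of topics $K$ [AGH+14]. Guarantees for recovering this rank, and for whitening before tensor decomposition, depend on $\sigma_K(\mathbf M_2)$. Consistent estimators of $K$ are known under separation conditions such as anchor words [BBW18], and from the empirical spectrum [CW26]. It is therefore natural to ask how much separation the model's own prior supplies.

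Cheng, He and Liu [CHL15] bound $\sigma_K(\mathbf M_2)$ for topics drawn from $\mathrm{Dir}(\beta,\dots,\beta)$ and find that it decays roughly like $K^{-2}$. Their lower bound is positive only if $V\beta\gtrsim K\log^3K$, so each topic must spread over more words than there are topics. We ask what happens for sparse topics, where $\theta=V\beta$ is bounded.

Later work on rectangular random matrices does not cover this case. Results for sparse matrices [GT22, DZ22, BvH24, Tro25] place the smallest singular value at the scale of a typical column. For proportional dimensions they need at least order $\log V$ entries of comparable size per column, whereas our columns have a bounded number. For entries with a power tail of index below two, the order is known up to logarithms and the bottom singular vector localizes [BLX24, Han24], but these papers give no limit law. The Dirichlet ensemble of [Cha07] is dense, with $\beta=1$.

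This paper contributes the following.

1. For bounded $\theta$ and any limiting ratio $K/V<1$, we find the limit law of the smallest singular values and identify the bottom singular vector.
2. We find the polynomial order of $\sigma_K(\mathbf M_2)$ for all $1/V\lesssim\beta\le1$.
3. We give bounds, matching up to logarithms, on the number of documents needed to certify $K$.
4. We give a general inequality that passes from leave-one-out distances to the smallest singular value without the usual loss of $\sqrt V$.

Section 2 contains the results and Section 3 discusses their scope. The appendices prove the auxiliary estimates.

## 2 Analyze the Smallest Singular Value in LDA

### 2.1 Notation and Setting

| Notation | Meaning |
|---|---|
| $V,\ K,\ D,\ L$ | numbers of words, topics, documents, and words per document |
| $\mu_k\sim\mathrm{Dir}(\beta,\dots,\beta)$ | independent topics, with $\theta=V\beta$ |
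| $O=(\mu_1,\dots,\mu_K)$ | the $V\times K$ topic matrix |
| $P$ | projection onto the orthogonal complement of the topics |
| $d_k(U)$ | distance from column $k$ of $U$ to the span of its other columns |
| $U^+,\ \Vert U\Vert$ | pseudoinverse and spectral norm |

A document draws $h\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$ and then $L$ independent words from $Oh$. Put $\alpha_0=\sum_k\alpha_k$ and encode words as basis vectors $x_1,\dots,x_L$. Given the topics, $\mathbf M_1=\mathbb Ex_1$ and
$$\mathbf M_2=\mathbb E[x_1x_2^\top]-\frac{\alpha_0}{\alpha_0+1}\mathbf M_1\mathbf M_1^\top=\sum_k\frac{\alpha_k\,\mu_k\mu_k^\top}{\alpha_0(\alpha_0+1)}.$$
Replacing expectations by corpus averages gives $\hat{\mathbf M}_2$. If all $\alpha_k=\alpha$, then $\sigma_k(\mathbf M_2)=\sigma_k(O)^2/(K(K\alpha+1))$.

As in [CHL15], write $\mu_k=g_k/S_k$, where $G=(g_1,\dots,g_K)$ has independent $\mathrm{Gamma}(\beta,1)$ entries. The column sums $S_k\sim\mathrm{Gamma}(\theta,1)$ are independent of $O$. Given the sorted entries of each topic, their positions are independent uniform permutations.

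Limits are taken as $V\to\infty$, and "w.h.p." means with probability tending to one. The *sparse regime* is
$$\theta\text{ has a limit in }(0,\infty),\qquad K/V\to c\in[0,1),\qquad K\ge V^{1/2+\kappa}\text{ for a fixed }\kappa>0.\tag{S}$$
In limiting objects and fixed constants, $\theta$ stands for its limit. Under (S), set
$$\epsilon=(V/K^2)^{1/(2\theta)},\qquad \ell=\log^2V,\qquad A=10+2/\theta.$$
Thus $V^{-1/(2\theta)}\le\epsilon\le V^{-\kappa/\theta}$. An entry of $O$ is *significant* if it is at least $V^{-A}$. Deleting insignificant entries changes $O$ by at most $V^{1-A}=o(\epsilon)$ in norm. By Lemma C.1 we may assume that every row and column has at most $\ell$ significant entries, and that $\|O\|\le\ell$.

### 2.2 Outline of the Solution

A topic puts all but $r$ of its mass on one word with probability about $r^\theta$. Hence about $K^2r^{2\theta}/(2V)$ pairs do so on the same word, and the closest such pair has $r\approx\epsilon$. We call these pairs twins.

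The main task is to exclude every other near-dependency. We first reduce to sets of boundedly many topics and then count those sets. The principle that small local structures cause dependencies is familiar from the rank of sparse matrices [CV10].

The remaining topics still affect the constant, because they partly cancel the difference between two twins. To describe this, let $(x_i)$ and $(y_j)$ be Poisson processes on $(0,\infty)$ with intensities $\theta e^{-x}dx/x$ and $c\theta e^{-y}dy/y$. Starting from $X_0=1$, define
$$Y_n\overset d=\sum_ix_i^2X_n^{(i)},\qquad X_{n+1}\overset d=\Big(1+\sum_jy_j^2/Y_n^{(j)}\Big)^{-1},\tag{1}$$
where superscripts denote independent copies. The recursion is monotone, so $X_n$ decreases in law to a limit $X$. Put $H=-\mathbb E\log X$. If $c=0$, then $H=0$.

### 2.3 Limit Law for Sparse Topics

**Theorem 2.1.** *Assume (S). Let $\gamma$ be Euler's constant and*
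$$\Lambda=\tfrac12\,\Gamma(1+\theta)\,(2e^{\gamma+H})^\theta .$$
*Then $\Lambda<\infty$, and the points $\sigma_k(O)^2/\epsilon^2$, $k\le K$, converge in law to a Poisson process on $[0,\infty)$ with mean $\Lambda y^\theta$ on $[0,y]$. In particular, if all $\alpha_k=\alpha$,*
$$\Pr\left(\sigma_K(\mathbf M_2)>\frac{y\,(V/K^2)^{1/\theta}}{K(K\alpha+1)}\right)\to e^{-\Lambda y^\theta}.$$
*The bottom right singular vector of $O$ is within $o_P(1)$ of $(e_j-e_k)/\sqrt2$ for some $j\ne k$.*

*Proof.* We use Lemmas 2.2 and 2.3, stated after this proof. Fix $\delta>0$ sufficiently small in terms of $\theta,c,\kappa$, and let $\rho=\epsilon V^{7\delta}$. A topic is *pure* if it has mass at least $1-\rho$ on one word, its *top word*. Pure topics with the same top word are *twins*.

**Step 1: counting twins.** The Beta density gives $\Pr(\mu_{kv}\ge1-\rho)=(1+o(1))\rho^\theta/V$. So there are $(1+o_P(1))V^{1/2+7\theta\delta}$ pure topics, with independent uniform top words. W.h.p. no three share a top word. The events that two share one are pairwise independent, so the number of twin pairs is
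$$n=(\tfrac12+o_P(1))V^{14\theta\delta}=(\tfrac12+o_P(1))(\rho/\epsilon)^{2\theta}.\tag{2}$$

Let $O_1$ consist of the topics without a twin. Let $P_1$ project onto their orthogonal complement, and put $p_v=(P_1)_{vv}$. Then $p_v\ge P_{vv}$ and $\sum_v(p_v-P_{vv})\le2n$. Lemma 2.2 and uniform integrability give
$$\frac1V\sum_vp_v^{-a_0}=O_P(1),\qquad-\frac1V\sum_v\log p_v\to H<\infty\quad\text{in probability}.\tag{3}$$

**Step 2: a Poisson limit.** For a twin $k$ with top word $v_0$, put $W_k=\sum_{v\ne v_0}p_v\mu_{kv}^2$. For a twin pair, put $w_{jk}=(W_j+W_k)/2$.

Let $\mathcal F$ record $O_1$, which topics are pure, and their top words. Given $\mathcal F$, the twins are independent. The entries $(x_v)_{v\ne v_0}$ of one twin have density
$$(1+o(1))\,\Gamma(1+\theta)\rho^{-\theta}\prod_{v\ne v_0}\frac{x_v^{\beta-1}}{\Gamma(\beta)}\quad\text{on }\Big\{\sum_v x_v\le\rho\Big\}.$$
Fix $s>0$, multiply by $e^{-sW_k/(2\epsilon^2)}$, and integrate, at first without the constraint. The factor of coordinate $v$ is
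$$\frac{\Gamma(1+\beta/2)}{\Gamma(1+\beta)}\Big(\frac{2\epsilon^2}{sp_v}\Big)^{\beta/2},$$
and the Gamma ratio equals $e^{\gamma\beta/2+O(\beta^2)}$.

Under the normalized integrand, $x_v=\epsilon(2\xi_v/(sp_v))^{1/2}$ with $\xi_v\sim\mathrm{Gamma}(\beta/2,1)$. Since $2a_0\le1$,
$$\mathbb E\Big(\sum_v x_v\Big)^{2a_0}\le C\epsilon^{2a_0}\beta\sum_vp_v^{-a_0}=O_P(\epsilon^{2a_0}).$$
The constraint therefore removes only an $o_P(1)$ fraction of the integral. Omitting $v_0$ is also harmless, since (3) gives $\max_v|\log p_v|=O_P(\log V)$. Uniformly over the twins,
$$\mathbb E[e^{-sW_k/(2\epsilon^2)}\mid\mathcal F]=(1+o_P(1))(\epsilon/\rho)^\theta\,\Gamma(1+\theta)(2e^{\gamma+H}/s)^{\theta/2}.$$
Squaring and using (2),
$$\sum_{\text{pairs}}\mathbb E[e^{-sw_{jk}/\epsilon^2}\mid\mathcal F]\to\Lambda\Gamma(1+\theta)s^{-\theta}=\int_0^\infty e^{-sy}\,d(\Lambda y^\theta).$$
By the continuity theorem, the conditional mean measures converge in probability. The pairs are conditionally independent and individually negligible. Hence the points $w_{jk}/\epsilon^2$ have the stated Poisson limit. In particular, $\max\epsilon^2/w_{jk}=O_P(1)$.

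**Step 3: decoupling the pairs.** Condition now on $O_1$, the list of pairs, and the sorted entries of all topics. List the positions of the twins' significant entries, counting each common top word once. W.h.p. the list has at most $V^{15\theta\delta}$ terms. Let $T$ be the set of these positions.

The top words are uniform among distinct words that are not top words of other pure topics. The other entries of each twin are placed uniformly off its top word. Consider the event that all listed positions differ and no listed top word belongs to another pure topic. It has probability $1-o(1)$ both under this law and for independent uniform positions, and the two laws agree given this event. We may thus treat the positions as independent and uniform.

The negative second moment identity [TV10] and Lemmas 2.2 and 2.3 give, w.h.p.,
$$\|O_1^+\|_F^2=\sum_kd_k(O_1)^{-2}\le\epsilon^{a_0-2}\sum_kd_k(O)^{-a_0}=O_P(V\epsilon^{a_0-2}).$$
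Also $\|P_1\|_F^2\le V$. By Markov's inequality, w.h.p.
$$\sum_{v\in T}p_v^{-a_0}\le V^{16\theta\delta},\qquad\sum_{u\ne v\in T}(P_1)_{uv}^2\le V^{31\theta\delta-1},\qquad\sum_{v\in T}\|O_1^+e_v\|^2\le V^{16\theta\delta}\epsilon^{a_0-2}.$$
Thus $\min_Tp_v\ge V^{-16\theta\delta/a_0}$. For small $\delta$ we get $\rho^2=o(\min_Tp_v)$ and, uniformly over $y$ supported on $T$,
$$\|P_1y\|^2=(1+o(1))\sum_vp_vy_v^2,\qquad\|O_1^+y\|\le o(\epsilon^{-1})\|P_1y\|.\tag{4}$$

**Step 4: inversion.** Let $\bar O_2$ contain the twins with insignificant entries deleted, and put $B=P_1\bar O_2$. By (4), $B^\top B$ is within a factor $1+o(1)$, in the semidefinite order, of a block diagonal matrix. The block of a pair with top word $v$ is
$$\begin{pmatrix}p_v\mu_{jv}^2+\bar W_j&p_v\mu_{jv}\mu_{kv}\\p_v\mu_{jv}\mu_{kv}&p_v\mu_{kv}^2+\bar W_k\end{pmatrix},$$
where $\bar W_k=W_k+o(\epsilon^2)$ and $\bar W_k\le\rho^2$. Each entry is $(1+o(1))p_v$, and the determinant is $(2+o_P(1))p_vw_{jk}$. With $z_{jk}=(e_j-e_k)/\sqrt2$, it follows that
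$$(B^\top B)^{-1}=\sum_{\text{pairs}}z_{jk}z_{jk}^\top/w_{jk}+o_P(\epsilon^{-2})$$
in spectral norm. Next,
$$(O_1,\bar O_2)^+=\begin{pmatrix}O_1^+-O_1^+\bar O_2B^+\\B^+\end{pmatrix}.$$
The upper block has norm $o(\epsilon^{-1})$ by Lemma 2.3 and (4). Restoring the insignificant entries is a perturbation of norm $o(\epsilon)$. Therefore
$$(O^\top O)^{-1}=\sum_{\text{pairs}}z_{jk}z_{jk}^\top/w_{jk}+o_P(\epsilon^{-2}).$$
The $z_{jk}$ are orthonormal, so Weyl's inequality and Step 2 give the Poisson limit. Its two smallest points are distinct almost surely, so the Davis–Kahan theorem gives the singular vector. ∎

**Lemma 2.2.** *Under (S) there are $a_0\in(0,1/2]$ and $C$, depending only on $\theta$ and $c$, such that $\mathbb Ed_k(O)^{-a_0}\le C$ and $\mathbb EP_{vv}^{-a_0}\le C$. The empirical distribution of $(P_{vv})_{v\le V}$ converges in probability to the law of $X$.*

The proof is in Appendix B.

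**Lemma 2.3.** *Under (S), for each sufficiently small $\delta>0$, w.h.p. $\sigma_{\min}(O_1)\ge\epsilon V^\delta$.*

*Proof.* Let $a=(\delta/20)^2$ and $n_0=\lceil\frac12a\theta\log V\rceil$. Call a topic *rich* if at least $n_0$ of its entries are at least $V^{-a}$, and *poor* otherwise. By Lemma C.1, a topic is poor with probability $O(V^{-a\theta/8})$. So the set $T_0$ of words significant in some poor topic has size at most $V^{1-a\theta/9}$ w.h.p. Let $U$ contain the rich topics with their entries in $T_0$ set to zero.

**Distances between rich topics.** We have $d_k(U)=\|\Pi_k\mu_k\|$, where $\Pi_k$ projects off the other rich topics and all $e_v$ with $v\in T_0$. This projection is determined by the topics other than $k$.

Put $\zeta=1/\log V$. Call a projection *spread* if at most $V\zeta^{a_0/2}$ of its diagonal entries are below $\zeta$. We obtain $\Pi_k$ from a projection dominating $P$ by subtracting one of rank at most $|T_0|$. Hence
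$$\#\{v:(\Pi_k)_{vv}<\zeta\}\le\#\{v:P_{vv}<2\zeta\}+|T_0|/\zeta.$$
By Lemma 2.2, w.h.p. every $\Pi_k$ is spread. We claim that for a fixed spread $\Pi$,
$$\Pr(\mu\text{ is rich},\ \|\Pi\mu\|\le V^{-2a})=O(V^{-3}).\tag{5}$$

Let $I=\{v:g_v\ge V^{-a}\}$. By the comparison (7) in Appendix C, it suffices to bound the probability that $|I|\ge n_0$ and $\|\Pi g\|\le2V^{-2a}$. Given its size, $I$ is uniform. Reveal $n_0$ of its elements in random order. Keep $v$ if $\Pi e_v$ has squared distance at least $\zeta/2$ from the span of the vectors already kept. Stop when $s=\lceil4/a\rceil$ are kept.

At each stage at most $V\zeta^{a_0/2}+2s/\zeta$ words would be rejected. So the procedure fails with probability at most
$$2^{n_0}(2\zeta^{a_0/2})^{n_0-s}=V^{-\omega(1)}.$$
If it succeeds, condition on $I$, the order, and the coordinates not kept. The $s$ kept coordinates are independent with densities at most $V^a$, and their vectors $\Pi e_v$ have Gram determinant at least $(\zeta/2)^s$. By volume, the remaining probability is at most $(4V^{-a}\sqrt{2/\zeta})^s\le V^{-3}$. This proves (5).

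A union bound gives $\min_kd_k(U)\ge V^{-2a}$ w.h.p. Condition on the poor topics and their indices. The columns $u_k$ of $U$ are then independent. They satisfy $\mathbb Eu_ku_k^\top\preceq I/V$, because $\mu\mu^\top\preceq\mathrm{diag}(\mu)$ and a rich topic has exchangeable entries. Lemma A.1 with $\tau=V^{-2a}$, $M=\ell$ and $q=\lceil a^{-1/2}\rceil$ yields, w.h.p.,
$$\sigma_{\min}(U)\ge V^{-10\sqrt a}=V^{-\delta/2}.$$

**Poor topics.** Join two poor topics if they share a significant word, and fix $m>8/(a\theta)$. The expected number of trees on $m+1$ poor topics is at most
$$C(KV^{-a\theta/8})^{m+1}(\ell^2/V)^m=o(1).$$
So w.h.p. every component has at most $m$ topics. Let $O'$ be $O$ with the insignificant entries of poor topics deleted. In $O'$, different components have disjoint supports.

Take $x$ supported on the topics without a twin, with rich part $x_r$ and poor part $x_p$. The rows outside $T_0$ give $\|x_r\|\le V^{\delta/2}\|O'x\|$. Lemma 2.4, applied to each component, gives
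$$\tfrac12\epsilon V^{2\delta}\|x_p\|\le\|O'x_p\|\le\|O'x\|+\ell\|x_r\|.$$
Thus $\|O'x\|\ge\epsilon V^{3\delta/2}\|x\|/(5\ell)$. Since $\|O-O'\|=o(\epsilon)$, the lemma follows. ∎

**Lemma 2.4.** *Assume (S) and let $\delta$ be small. For each fixed $m$, w.h.p. every set of at most $m$ topics containing no twin pair has smallest singular value at least $t=\epsilon V^{2\delta}$.*

*Proof.* W.h.p. no two topics share three significant words, since $K^2(\ell^2/V)^3\to0$. Suppose $x$ is supported on such a set, $\|x\|_\infty=|x_1|=1$, and $\|Ox\|\le\sqrt m\,t$.

If $|x_i|\mu_{iv}\ge4mt$, this term must be cancelled in row $v$. That is, $v$ is significant in some topic $j\ne i$ with
$$|x_j|\mu_{jv}\ge|x_i|\mu_{iv}/(2m).\tag{6}$$
Consequently topic $i$ has at most $2m$ entries of size at least $4mt/|x_i|$.

The largest entry of topic 1, at word $v$ say, is at least $1/(2\ell)$. By (6), $v$ is significant in another topic, say 2, with $|x_2|\ge1/(4m\ell)$. So both topics have at most $2m$ entries above $16m^2\ell t$. By Lemma C.1, a given topic has this property with probability at most $t^\theta V^{o(1)}$.

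Topics 1 and 2 are not twins. One of them, $i$, therefore has mass above $\rho$ off $v$, and hence an entry of at least $\rho/(2\ell)$ at a word $w\ne v$. By (6), $w$ is significant in a topic $j\ne i$ with $|x_j|\ge\rho/(16m^2\ell^2)$. There are two cases.

- If $j\in\{1,2\}$, the two topics share two significant words. The expected number of such pairs is at most $K^2t^{2\theta}V^{-2+o(1)}=V^{-1+4\theta\delta+o(1)}$.
- Otherwise $j$ is a third topic with at most $2m$ entries above $V^{-5\delta+o(1)}$. The expected number of such connected triples is at most $K^3t^{2\theta}V^{-2-5\theta\delta+o(1)}\le V^{-\theta\delta+o(1)}$.

Both bounds tend to zero. ∎

### 2.4 From Sparse to Dense Topics

**Theorem 2.5.** *Fix $\theta_0,\eta>0$. If $\theta_0/V\le\beta\le1$ and $K\le(1-\eta)V$, then*
$$\sigma_K(O)^2=V^{o_P(1)}\,\theta^{-1}\min\{1,(V/K^2)^{1/\theta}\}.$$

*Proof.* Pass to a subsequence on which $\theta$, $K/V$ and $\log K/\log V$ converge, allowing $\theta\to\infty$.

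Suppose $\theta$ is bounded. If $\lim\log K/\log V>1/2$, apply Theorem 2.1. Otherwise add topics until there are $\lceil V^{1/2+\kappa}\rceil$, which can only lower the smallest singular value. This gives $V^{-2\kappa/\theta-o_P(1)}\le\sigma_K(O)^2\le1$ for every small $\kappa$.

Suppose $\theta\to\infty$. The upper bound follows from $\mathbb E\|\mu_1\|^2=(1+\beta)/(1+\theta)$. For the lower bound, let $U=\theta^{-1/2}JG$, where $J$ projects off the all-ones vector. Its columns satisfy $\mathbb Eu_ku_k^\top=J/V$. Lemma C.2 and a union bound give, w.h.p.,
$$\min_kd_k(U)\ge V^{-10/(\eta\theta)}/C=V^{-o(1)}.$$

W.h.p. all entries of $G$ are $O(\log V)$ and all $S_k$ are $O(\theta+\log V)$, so $\|u_k\|^2\le R=C\log^2V$. The matrix Chernoff bound [Tro12] states that a sum of independent positive semidefinite $V\times V$ matrices, each of norm at most $R$ and with total mean at most $I$, has norm above $t\ge e$ with probability at most $V(e/t)^{t/R}$. Applied to the truncated columns, it gives $\|U\|\le V^{o(1)}$ w.h.p.

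Lemma A.1, with $q$ fixed and arbitrarily large, now gives $\sigma_K(U)\ge V^{-o_P(1)}$. Finally, $\sigma_K(O)\ge\sqrt\theta\,\sigma_K(U)/\max_kS_k$. ∎

So, up to factors $V^{o(1)}$, the $K^{-2}$ decay in [CHL15] holds whenever $\theta\to\infty$ or $K\le\sqrt V$. For bounded $\theta$ it steepens to $K^{-2-2/\theta}$ beyond $\sqrt V$.

### 2.5 Certifying the Number of Topics

Fix $\theta,\alpha>0$, $c\in(0,1)$ and $L\ge2$. Let the true model have Dirichlet topics, $K/V\to c$ and $\alpha_k=\alpha$. The analyst knows $\alpha_0$, which is needed to form $\hat{\mathbf M}_2$, but not the individual weights.

Consider LDA models with this $\alpha_0$, fixed topics, and any number of topics and any weights. Call such a model *sparse* if $\|\mathbf M_1\|_\infty\le\log^3V/V$ and each row of $\mathbf M_2$ has at most $\log^5V$ entries above $V^{-A}$. The true model is sparse w.h.p. Indeed, $\|\mathbf M_1\|_\infty\le(\ell+1)/K$, and an entry above $V^{-A}$ requires both of its words to be significant in one topic.

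A statistic $\hat K$ is a *valid lower bound* if its probability of exceeding the number of topics tends to zero uniformly over sparse models.

**Theorem 2.6.**

*(1) If $D\gg V^{2+2/\theta}\log^{18}V$, there is a polynomial-time valid lower bound with $\hat K=K$ w.h.p.*

*(2) If $D\ll V^{2+2/\theta}$, every valid lower bound has $\hat K<K$ w.h.p.*

*Proof.* (1) We threshold entries, as in [BL08], before thresholding singular values. Let $\lambda=\log^4V/(V\sqrt D)$.

In a sparse model, $\mathbf M_2(u,v)\le\mathbf M_1(u)/(\alpha_0+1)$. So the frequency of an ordered word pair in a document lies in $[0,1]$ and has mean and variance $O(\log^6V/V^2)$. Single-word frequencies have mean and variance at most $\log^3V/V$. Since $D\ge V^2$, Bernstein's inequality shows that w.h.p., uniformly over sparse models, all entries of $\hat{\mathbf M}_2-\mathbf M_2$ are at most $\lambda$ in absolute value.

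Set to zero the entries of $\hat{\mathbf M}_2$ of absolute value at most $2\lambda$. Entry $(u,v)$ then has error at most $3\min\{\lambda,\mathbf M_2(u,v)\}$. By row sums, the error has spectral norm at most $\tau=3\lambda\log^5V+3V^{1-A}$.

Let $\hat K$ count the singular values above $\tau$. By Weyl's inequality it is valid, and it equals $K$ when $\sigma_K(\mathbf M_2)>2\tau$. This holds w.h.p. by Theorem 2.1, since $\tau=o(V^{-2-1/\theta})$.

(2) Fix a large $M$. As in Step 1, with probability tending to $1-e^{-M^{2\theta}/8}$, two topics in the first half have mass at least $1-M\epsilon$ on a common word. Let $j,k$ be the first such pair and $\Delta=\mu_j-\mu_k$. Merge them into the topic $(\mu_j+\mu_k)/2$ with weight $2\alpha$. The merged model has $K-1$ topics and the same $\alpha_0$ and $\mathbf M_1$, and it is sparse w.h.p. We bound the $\chi^2$ divergence between the two document laws.

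Let $s=h_j+h_k$ and write $h_j=s(\frac12+\xi)$. The variable $\xi$ is symmetric and independent of the merged proportions. The word distribution is $\bar p+s\xi\Delta$, where $\bar p$ is that of the merged model. Given the merged proportions, the divergence is
$$\mathbb E(1+\xi\xi'w)^L-1,\qquad w=s^2\sum_v\Delta_v^2/\bar p_v,$$
with $\xi'$ an independent copy of $\xi$. Since $\bar p_v\ge s|\Delta_v|/2$, we have $w\le4$. The linear term vanishes, so convexity gives $\chi^2\le C_L\mathbb E_hw^2$.

Fix $m$ with $m\alpha>2$. Let $b_v$ be the $m$-th largest entry of row $v$ among the second half of the topics. Let $Q_v$ be the total proportion of the corresponding $m$ topics. Then $\bar p_v\ge b_vQ_v$, and the Dirichlet moment formula gives $\mathbb E_h[s^4Q_v^{-2}]=O(\alpha_0^{-2})$. By Minkowski's inequality,
$$\chi^2\le CV^{-2}\Big(\sum_v\Delta_v^2/b_v\Big)^2.$$

The Beta density gives $\Pr(\mu_{iv}<t)\le(Ct)^\beta$. Split the second half of the topics into $m$ groups. If $b_v<t$, then one group has all its entries in row $v$ below $t$. Hence $\Pr(b_v<t)\le m(Ct)^{c\theta/(3m)}$, and $\mathbb Eb_v^{-a}=O(1)$ for a small $a\le1/2$.

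Off the top word, the normalized entries of each twin are Dirichlet, so $\mathbb E\sum_v|\Delta_v|^{2a}=O(\epsilon^{2a})$. Since $\Delta$ is independent of $(b_v)$, subadditivity of $x^a$ gives $\sum_v\Delta_v^2/b_v=O_P(\epsilon^2)$.

Thus $D\chi^2=O_P(DV^{-2-2/\theta})\to0$, and the total variation distance between the two corpus laws tends to zero in probability. Validity for the merged model gives $\limsup\Pr(\hat K\ge K)\le e^{-M^{2\theta}/8}$. Let $M\to\infty$. ∎

For comparison, the threshold $\delta_{\mathbf R}$ of [CHL15] is at least of order $D^{-1/2}$ for fixed $L$. By Theorem 2.1, the condition $\sigma_K(\mathbf M_2)>2\delta_{\mathbf R}$, which guarantees that their lower bound is exact, requires $D\gtrsim V^{4+2/\theta}$.

## 3 Discussion and Conclusions

### 3.1 Extensions

For positive weights $w_k$, the $K$-th singular value of $O\,\mathrm{diag}(w)O^\top$ lies between $w_{\min}\sigma_K(O)^2$ and $w_{\max}\sigma_K(O)^2$. The orders above therefore carry over to LDA with comparable $\alpha_k$, and to mixtures of multinomials with Dirichlet components and comparable weights. Lemma A.1 uses no property of the Dirichlet law.

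### 3.2 Conclusion

A sparse Dirichlet prior creates twin topics once $K$ passes $\sqrt V$. They determine the bottom of the spectrum and, for proportional $K$, the cost of certifying the number of topics.

The results are asymptotic, and for large $\theta$ the factor $(V/K^2)^{1/\theta}$ becomes small only slowly. The lower bound in Theorem 2.6 uses a competitor with unequal weights, so it does not apply to procedures that are promised equal weights. We have not treated $K/V\to1$ or $\theta\to0$.

## A From Distances to Singular Values

**Lemma A.1.** *Let $U$ have $n\le V$ independent columns $u_k\in\mathbb R^V$ with $\mathbb Eu_ku_k^\top\preceq I/V$. Let $0<\tau\le1\le M$ and let $q\ge1$ be an integer. Outside an event of probability $4/V$, the conditions $\|U\|\le M$ and $\min_kd_k(U)\ge\tau$ imply*
$$\sigma_{\min}(U)\ge\tfrac14\tau^2\,V^{-1/q}\Big(\frac{\tau}{2M}\Big)^q.$$

*Proof.* If $\tau^2V^{1-2/q}<1$, use $\sigma_{\min}(U)\ge\tau/\sqrt V$. Otherwise split the columns into $m\le3V^{2/q}\tau^{-2}$ blocks of size at most $b=\lfloor\tau^2V^{1-2/q}\rfloor$. As in [RV09], let $\Pi_B$ project off the columns outside a block $B$. Since $\|Ux\|\ge\|\Pi_BU_Bx_B\|$ for each $B$,
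$$\sigma_{\min}(U)\ge m^{-1/2}\min_B\sigma_{\min}(\Pi_BU_B).$$

Apply Gram–Schmidt to $\Pi_BU_B$, obtaining vectors $f_j$ (zero at a degenerate step) and a triangular factor $R$. Define
$$Z_{jk}=\mathbf 1_{j<k}\,\frac{\langle f_j,u_k\rangle}{\max(R_{kk},\tau)}.$$
The vector $\sum_{j<k}(Z^p)_{ij}f_j$ is independent of $u_k$. Hence
$$\mathbb E(Z^{p+1})_{ik}^2\le\frac1{V\tau^2}\,\mathbb E\sum_j(Z^p)_{ij}^2.$$
Summing and iterating gives $\mathbb E\|Z^q\|_F^2\le|B|(b/(V\tau^2))^q\le|B|V^{-2}$. So with probability at least $1-4/V$, every block has $\|Z^q\|\le1/2$.

Under the two conditions, $R_{kk}\ge\tau$, $R=(I+Z)\,\mathrm{diag}(R_{kk})$, and $\|Z\|\le2M/\tau$. The identity
$$(I+Z)^{-1}=(I-(-Z)^q)^{-1}\sum_{p<q}(-Z)^p$$
gives $\|R^{-1}\|\le2\tau^{-1}(2M/\tau)^q$, and the claim follows. ∎

## B Proof of Lemma 2.2

**Moments.** By Lemma C.2, $\mathbb Ed_k(G)^{-a}\le C$ for some $a\in(0,1]$. Since $d_k(G)=S_kd_k(O)$ with independent factors, also $\mathbb Ed_k(O)^{-a}\le C$. Let $y$ be row $v$ of $G$, and let $G'$ consist of the other rows. The Sherman–Morrison formula gives
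$$P_{vv}^{-1}=1+y^\top(G'^\top G')^{-1}y\le\Big(1+\sum_ky_k/d_k(G')\Big)^2.$$
As $\mathbb Ey_k^a=O(\beta)$, we get $\mathbb EP_{vv}^{-a/2}\le1+K\,\mathbb Ey_1^a\,\mathbb Ed_1(G')^{-a}\le C$. Take $a_0=a/2$.

**Convergence.** Exchangeability gives $\mathbb EP_{vv}=1-K/V$, which settles the case $c=0$. For $c>0$ we use a tree limit, in the manner of [AS04, BLS11].

The root is a word. Each word has child topics with edge weights $(y_j)$, and each topic has child words with edge weights $(x_i)$, all independently. Identify a topic with its vector of incident weights. The squared distance from the root's basis vector to the span of the first $n$ generations of topics has the law of $X_n$. Indeed, optimizing within the subtrees leaves
$$\inf_{(a_j)}\Big[\Big(1-\sum_ja_jy_j\Big)^2+\sum_ja_j^2Y_{n-1}^{(j)}\Big],$$
which is recursion (1).

The sorted entries of a row and of a column of $G$ converge in law in $\ell^1$ to these Poisson processes, and their positions are uniform. Explore $G$ from words 1 and 2 for $n$ generations, following the $b$ largest unexamined entries each time. W.h.p. no vertex repeats, and the weights converge to those of two independent trees. For any fixed finite family of topics in these trees, the unexplored mass vanishes in probability as $V\to\infty$ and then $b\to\infty$. So the Gram matrix of that family together with $e_1,e_2$ converges in law to its tree counterpart.

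Distance to a span is upper semicontinuous in the Gram matrix, and it decreases when columns are added. Thus any subsequential limit of $(P_{11},P_{22})$ is stochastically dominated by two independent copies of $X$. By the moment bound, $X>0$ almost surely.

By monotone convergence, $X$ and $Y=\lim Y_n>0$ form a fixed point of (1). For independent $X$ and $Y$, put
$$\Phi=\theta\int_0^\infty\mathbb E\Big[\frac{x^2X}{Y+x^2X}\Big]\frac{e^{-x}}x\,dx.$$
Mecke's formula applied to $1=\sum_ix_i^2X^{(i)}/Y$ gives $\Phi=1$. Applied to $1-X=X\sum_jy_j^2/Y^{(j)}$, it gives $1-\mathbb EX=c\Phi$. Hence $\mathbb EX=1-c=\lim\mathbb EP_{11}$, and the domination must be equality in law. Convergence of $(P_{11},P_{22})$ to an independent pair, together with exchangeability, gives convergence of the empirical distribution. ∎

## C Tail Bounds for Gamma and Dirichlet Vectors

**Lemma C.1.** *Assume (S), and let $N(t)$ count the entries of a topic that are at least $t$.*

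*(a) With probability $1-V^{-\omega(1)}$, every row and column of $O$ has at most $\ell$ significant entries, and $\|O\|\le\ell$.*

*(b) For fixed $m$ and $V^{-A}\le t\le1$, $\Pr(N(t)\le m)\le Ct^\theta\log^mV$.*

*(c) For fixed $a\in(0,1)$, $\Pr(N(V^{-a})<\frac12a\theta\log V)\le CV^{-a\theta/8}$.*

*Proof.* Write $\mu=g/S$. Since $S$ is independent of $\mu$, every event $E$ concerning $\mu$ satisfies
$$\Pr(E)\le C\Pr(E,\ 1\le S\le2),\tag{7}$$
and on the latter event $g/2\le\mu\le g$. For $V^{-A}\le t\le2$, the number of entries of $g$ that are at least $t$ is binomial with mean $\theta\log(1/t)+O(1)$. The binomial formula gives (b). Chernoff's bounds give (c) and the column counts in (a).

The entries of a row are independent, and by (7) each is significant with probability $O(\log V/V)$. This gives the row counts. Finally, $\|O\|^2$ is at most the largest row sum, because the column sums equal one. ∎

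**Lemma C.2.** *Let $\beta\le1$, and let $\Pi$ be a fixed orthogonal projection of rank at least $\eta V$. For large $V$ and all $t>0$,*
$$\Pr(\|\Pi g\|\le t\sqrt\theta)\le(C_\eta t)^{\eta\theta/5}.$$

*Proof.* The restricted invertibility theorem [SS12], applied to a projection of rank $r$, gives a set $I$ of at least $\lfloor r/4\rfloor$ coordinates such that $\|\Pi x\|^2\ge\frac r{4V}\|x\|^2$ for all $x$ supported on $I$. Here $|I|\ge\eta V/5$.

Condition on $g$ outside $I$, and put $s=2t/\sqrt\eta$. The event then implies $\|g_I-z\|^2\le s^2\theta$ for a fixed vector $z$. An interval of length $u$ has $\mathrm{Gamma}(\beta,1)$ mass at most $u^\beta/\Gamma(1+\beta)\le(2u)^\beta$. Therefore
$$\mathbb Ee^{-(g_v-z_v)^2/s^2}\le\int_0^\infty e^{-w}(4s\sqrt w)^\beta dw\le(4s)^\beta.$$
Markov's inequality bounds the probability by $e^\theta(4s)^{\beta|I|}$. This proves the claim when $4s\le1$, and otherwise the claim is trivial. ∎
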